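# Zero-Knowledge Sample Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

In universal sample coding, an encoder that knows a distribution $P$ on $k$ symbols makes a decoder output $n$ independent samples from $P$. The message and the common randomness may reveal more about $P$ than the samples do. We ask what it costs to prevent this, by requiring that everything the decoder sees can be simulated from $n$ samples to within total variation $\varepsilon$. For fixed $k$, the optimal cost is

$$\frac{k-1}{2}\log\Big(n\cdot\min\{n,\,1+\ln(1/\varepsilon)\}\Big)+O(1)$$

bits, uniformly in $n$ and $\varepsilon$. Perfect privacy therefore doubles the cost, while polynomially small leakage adds only $O(\log\log n)$ bits. When $1\ll\ln(1/\varepsilon)\ll n$, the constant term is controlled by sphere packing in dimension $k-1$. We determine it for $k=2$, $9$ and $25$, where codes built from $\mathbb Z$, $E_8$ and the Leech lattice are optimal among all codes up to $o(1)$ bits. For large alphabets, privacy costs $(1+o(1))\sqrt{k\ln(1/\varepsilon)}$ nats.

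## 1 Introduction

Suppose that a decoder is entitled to $n$ samples from a distribution $P$, and to nothing else about $P$. How many bits must the encoder send? Drawing the samples and compressing them reveals nothing extra, but the cost is linear in $n$. Kobus, Tung and Gündüz (2024) showed that $O(\log n)$ bits suffice if the encoder selects its samples from a shared random codebook. The decoder then also sees the candidates that were passed over, and these carry information about $P$.

This matters in both applications that Kobus et al. propose. In federated learning, $P$ is a client's locally trained model. In remote generation, it is the output law of a model that the server may wish to keep secret. Their savings come from the decoder learning $P$ from the samples, so it is natural to ask whether it has to learn any more than that.

Table 1 gives the answer. Our contributions are the following:

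- We define *zero-knowledge sample coding* and find its cost to within $O(1)$ bits for every $n$ and every leakage level.
- We construct an exact code from the densest lattice packing in dimension $k-1$.
- We prove a quantitative form of Basu's theorem and derive a lower bound for arbitrary codes. It matches the construction to $o(1)$ bits for $k=2,9,25$.
- We find the leading term of the cost of privacy for large alphabets.

Table 1: Bits needed for $n$ samples, with $k$ fixed, up to $O(1)$.

| leakage | cost |
|---|---|
| unrestricted | $\frac{k-1}{2}\log n$ |
| $e^{-t}$, $1\le t\le n$ | $\frac{k-1}{2}\log (nt)$ |
| zero | $(k-1)\log n$ |

## 2 Notation

Logarithms are base 2 unless written $\ln$, and $d=k-1\ge1$. We identify $P$ with the vector $p\in\mathbb R^d$ of its first $d$ probabilities, and put $\Sigma(P)=\operatorname{diag}(p)-pp^\top$. The *count vector* $T\in\mathbb Z^d$ of a string records how often each of the first $d$ symbols occurs. The Jeffreys prior $\Omega$ has density $\det\Sigma(P)^{-1/2}/J_k$, where $J_k=\pi^{k/2}/\Gamma(k/2)$. We write

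$$R_k(n)=\frac d2\log\frac{n}{2\pi e}+\log J_k .$$

## 3 Background

**Universal coding.** We use three known results, each for fixed $k$ and $n\to\infty$. Let $\mathcal K=\{P:\min_jP(j)\ge\delta\}$ with $0\le\delta<1/k$. If $P\sim\Omega(\cdot\mid\mathcal K)$ and $X^n\sim P^{\otimes n}$, then (Clarke and Barron, 1994; Xie and Barron, 1997)

$$I(P;X^n)=R_k(n)+\log\Omega(\mathcal K)+o(1).\tag{1}$$

The Shtarkov sum $C_n=\sum_x\max_PP^{\otimes n}(x)$ satisfies (Xie and Barron, 2000)

$$\log C_n=R_k(n)+\tfrac d2\log e+o(1).\tag{2}$$

For fixed $\lambda>0$, the Rényi divergence of order $1+\lambda$ satisfies (Yagli et al., 2018)

$$\inf_Q\sup_PD_{1+\lambda}(P^{\otimes n}\|Q)=R_k(n)+\frac d2\Big(\log e-\frac{\log(1+\lambda)}{\lambda}\Big)+o(1).\tag{3}$$

**Channel simulation and privacy.** Kobus et al. (2024) prove a lower bound of $\frac d2\log n-O(1)$ on sample coding, and an upper bound with a larger leading coefficient. Without privacy, the one-shot cost of channel simulation is now known up to an additive constant (Flamich et al., 2026).

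It is known that a simulation code can reveal more than its output (Braverman and Garg, 2014; Li and El Gamal, 2018). Sriramu and Wagner (2024) trace part of this leakage to the codeword length, and arXiv:2612.26805 examines transcripts of compressed randomized response. Liu et al. (2024) give exact codes that keep the decoder's view differentially private, with the privacy parameter multiplied by a constant. Our requirement is instead the simulation requirement of secure computation. Communication rates under that requirement have been studied for zero or vanishing per-letter leakage (Data, 2016; Data et al., 2020). We know of no earlier result on how the cost of sample coding depends on $\varepsilon$.

The closest quantitative result concerns a different problem. Ma et al. (2024) show that approximating a one-dimensional Gaussian mixture on a long interval to accuracy $\varepsilon$ takes, in the worst case, on the order of $\sqrt{\ln(1/\varepsilon)}$ atoms per unit length.

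**Sphere packing.** Hermite's constant $\gamma_d$ is the largest squared minimum distance of a lattice of covolume one in $\mathbb R^d$. Let $\bar\gamma_d$ be the infimum of those $\gamma$ for which some continuous, even, integrable $f:\mathbb R^d\to\mathbb R$ satisfies

$$f(0)=\int f=1,\qquad \int f(x)e^{ix\cdot w}dx\ge0\ \text{ for all } w,\qquad f(x)\le0\ \text{ if }|x|^2\ge\gamma.\tag{4}$$

Such an $f$ is positive definite, so $|f|\le1$. The linear programming bound of Cohn and Elkies (2003) gives $\gamma_d\le\bar\gamma_d$. Both constants equal $1$ for $d=1$ (take $f(x)=(1-|x|)^+$). They equal $2$ for $d=8$ (Viazovska, 2017) and $4$ for $d=24$ (Cohn et al., 2017). A recent preprint announces equality for $d=2$ (OpenAI, 2026).

We apply (4) in the frequency domain. This idea goes back to Yudin's (1997) bound for spherical designs; see also Cohen et al. (2026) on stealthy configurations.

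## 4 Communication of samples without leakage

### 4.1 Codes and leakage

A *sample code* has common randomness $Z$, whose law does not depend on $P$. The encoder chooses a message $M$ from a countable set, using $P$, $Z$ and private randomness. The decoder outputs $X^n=g(M,Z)$, which must have law exactly $P^{\otimes n}$ for every $P$.

The code also specifies probability mass functions $q(\cdot|z)$ on messages. Its *cost* is $\sup_P\mathbf E_P[-\log q(M|Z)]$. The optimal cost is within one bit of the optimal expected length of a prefix-free code.

The decoder's *view* is $(M,Z)$. The code has *leakage at most $\varepsilon$* if there is a randomized map $S$, the *simulator*, such that

$$\mathrm{TV}\big((M,Z),\,S(X')\big)\le\varepsilon\qquad\text{for every }P,\text{ where }X'\sim P^{\otimes n}.$$

Let $L_k(n,\varepsilon)$ be the infimum of the cost over such codes.

One could also demand that $g(S(x))=x$, so that the view is simulated from the very samples it delivers. Our codes have this property and our lower bounds do not assume it. All results therefore hold under either definition.

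Throughout, $(M',Z')=S(X')$. The count vectors of $X^n$, $X'$ and $g(M',Z')$ are $T$, $T'$ and $T''$.

### 4.2 Perfect privacy

**Proposition 4.1.** $L_k(n,0)=\log\binom{n+d}{d}$.

*Proof.* For the upper bound, send $T$, and let $Z$ be a uniform permutation that the decoder applies to the sorted string. Given $x$, the simulator outputs its count vector and a uniform choice among the permutations that produce $x$.

The lower bound is Basu's (1955) argument. By sufficiency, the law of $(M',Z')$ given $T'$ does not depend on $P$. For any $\tau$ and any event $E$, the functions

$$\Pr[T''=\tau\mid T']-\mathbf 1\{T'=\tau\}\qquad\text{and}\qquad\Pr[Z'\in E\mid T']-\Pr[Z\in E]$$

have mean zero under every $P$. The multinomial probabilities are linearly independent polynomials in $p$, so both functions vanish. Hence $T''=T'$, and this vector is independent of $Z'$. So $T$ is independent of $Z$. Under the uniform prior on $P$, the vector $T$ is uniform on its $\binom{n+d}{d}$ values, and the cost is at least $\mathbf H(M|Z)\ge\mathbf H(T|Z)=\mathbf H(T)$. $\square$

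## 5 Zero-knowledge sample coding

In this section and Appendix B, $k$ is fixed and $\varepsilon=e^{-t}$. Limits are taken along arbitrary pairs $(n,t)$ with $t\to\infty$ and $n/t\to\infty$.

**Theorem 5.1 (Zero-knowledge sample coding).**

$$\frac d2\log\frac{nt}{2\pi^2\bar\gamma_d}+\log J_k-o(1)\ \le\ L_k(n,e^{-t})\ \le\ \frac d2\log\frac{nt}{2\pi^2\gamma_d}+\log J_k+o(1).$$

*In particular, up to $o(1)$,*

$$L_2=\frac12\log\frac{nt}{2},\qquad L_9=4\log\frac{nt}{4\pi^2}+\log J_9,\qquad L_{25}=12\log\frac{nt}{8\pi^2}+\log J_{25}.$$

The planar result announced by OpenAI (2026) would also make the bounds agree for $k=3$.

**Corollary 5.2.** *Uniformly over $n\ge1$ and $0\le\varepsilon\le1$,*

$$L_k(n,\varepsilon)=\frac d2\log\big(n\min\{n,1+\ln(1/\varepsilon)\}\big)+O_k(1).$$

*Proof.* Theorem 5.1 gives the claim for $t_0\le t\le n/t_0$, where $t_0$ depends only on $k$. The cost is nondecreasing in $t$. For larger $t$, it lies between its value at $t=n/t_0$ and $L_k(n,0)$. For smaller $t$, it lies between the mutual information (1) and its value at $t_0$. The cases $n<t_0^2$ are absorbed in the constant. $\square$

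### 5.1 Coset coding algorithm

Instead of sending all of $T$, we let the common randomness fix $T$ modulo a sublattice $\Lambda\subset\mathbb Z^d$. This saves $\log|\mathbb Z^d/\Lambda|$ bits. If $T\bmod\Lambda$ is nearly uniform, then drawing the coset first and $T$ second is nearly the same as drawing $T$ first, which a simulator can do. This reversal is the preimage sampling argument of Gentry et al. (2008), which rests on the lattice smoothing of Micciancio and Regev (2007).

The coset is nearly uniform when the dual lattice has no short vectors in the norm given by $\Sigma(P)$. We therefore want the dual to be a dense packing. The decoder does not know $\Sigma(P)$, and naming a region that contains $P$ would leak information. So the lattice is selected by a *label* $c$ computed from a small fraction of the samples.

---
**Algorithm 1** Coset sample coding

**Shared:** a uniform permutation, and an independent uniform coset $Z_c$ of $\Lambda_c$ for each label $c$.

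1. The encoder computes the joint law $w_P(c,\tau)$ of the label and the count vector of a typical string from $P^{\otimes n}$.
2. It sends each pair $(c,\tau)$ with $\tau\in Z_c$ with probability $(1-\varepsilon)\,|\mathbb Z^d/\Lambda_c|\,w_P(c,\tau)$.
3. The decoder applies the permutation to the sorted string with counts $\tau$.
4. With the remaining probability, the parties use the rejection sampler of Lemma A.1, which makes the output law exact.
---

Appendix B defines the labels, lattices and typical strings, and proves the upper bound.

### 5.2 A quantitative Basu theorem

We show that small leakage makes $Z$ nearly independent of every Fourier mode of $T$ below a certain frequency. Fix $0<\delta<1/(2k)$ and $\mathcal K=\{P:\min_jP(j)\ge\delta\}$. All estimates in Sections 5.2 and 5.3 are uniform over $P\in\mathcal K$ and over codes.

For $P\in\mathcal K$, put $W=(n\Sigma(P))^{-1/2}(T-np)$. Taylor expansion of the cumulant generating function gives

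$$\mathbf E_P\,e^{\zeta\cdot W}=\exp\Big(\tfrac12\,\zeta\cdot\zeta+O\big(|\zeta|^3/\sqrt n\big)\Big),\qquad\zeta\in\mathbb C^d,\ |\zeta|=O(\sqrt t).\tag{5}$$

The dot product is bilinear, and the error term is $o(t)$.

**Lemma 5.3.** *Let $\beta$ be a complex function on strings with $|\beta|\le2$, and suppose that $|\mathbf E_{P'}\beta|\le2e^{-t}$ for every distribution $P'$. Then, once $t$ and $n/t$ are large enough,*

$$\big|\mathbf E_P[\beta\,e^{i\omega\cdot W}]\big|\le\eta:=e^{-\delta^2t/2}\qquad\text{whenever }|\omega|\le(1-\delta)\sqrt{2t}.$$

Complex interpolation of the kind used here is a known tool for inverting mixtures (Polyanskiy et al., 2017).

*Proof.* Fix a unit vector $v$ and let $U=\sqrt{2t}\,v\cdot W$. Consider $\zeta=x+iy$ in the rectangle $|x|\le2/\delta$, $0\le y\le1$. By (5), $m(\zeta)=\mathbf E_Pe^{\zeta U}$ equals $e^{t\zeta^2+o(t)}$ and has no zeros there. So

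$$G(\zeta)=\frac{\mathbf E_P[\beta e^{\zeta U}]}{2m(\zeta)}$$

is holomorphic, and $|G(\zeta)|\le m(x)/|m(\zeta)|=e^{ty^2+o(t)}$. For real $\zeta$, tilting $P^{\otimes n}$ by $e^{\zeta U}$ gives another i.i.d. law, so $|G(\zeta)|\le e^{-t}$.

The harmonic function

$$h(x,y)=-1+2y+\frac{\delta^2}{4}(1+x^2-y^2)$$

is at least $-1$ on the bottom edge and at least $y^2$ on the other three edges. Since $\ln|G|$ is subharmonic, $\ln|G|\le th+o(t)$ on the rectangle. For $0\le y\le1-\delta$, it follows that

$$\big|\mathbf E_P[\beta e^{iyU}]\big|=2|G(iy)|\,|m(iy)|\le2\exp\big(-t(1-y)^2+\delta^2t/4+o(t)\big)\le\eta.\qquad\square$$

Let $\nu$ be the law of $W$, and let $\nu_z$ be its law given $Z=z$. A hat denotes the transform $\hat\nu(\omega)=\int e^{i\omega\cdot w}\nu(dw)$.

**Lemma 5.4.** *If the leakage is at most $e^{-t}$ and $|\omega|\le(1-\delta)\sqrt{2t}$, then $\mathbf E|\hat\nu_Z(\omega)-\hat\nu(\omega)|\le8\sqrt\eta$.*

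*Proof.* Define $W'$ and $W''$ from $T'$ and $T''$ by the same affine map as $W$. The function

$$\beta(X')=\mathbf E[e^{-i\omega\cdot W''}\mid X']-e^{-i\omega\cdot W'}$$

satisfies the hypotheses of Lemma 5.3, by exactness and the leakage bound. Hence $|\mathbf Ee^{i\omega\cdot(W'-W'')}-1|\le\eta$, which gives $\mathbf E|e^{i\omega\cdot W'}-e^{i\omega\cdot W''}|^2\le2\eta$.

Let $b$ be a complex function with $|b|\le1$, and put $b_0=b-\mathbf Eb(Z)$. The law of $Z$ is the same for all distributions, so Lemma 5.3 also applies to $\beta(X')=\mathbf E[b_0(Z')\mid X']$. Thus $|\mathbf E[b_0(Z')e^{i\omega\cdot W'}]|\le\eta$. Replace $W'$ by $W''$, and then the simulated view by the real one. This gives

$$\big|\mathbf E\big[b(Z)(\hat\nu_Z(\omega)-\hat\nu(\omega))\big]\big|=\big|\mathbf E[b_0(Z)e^{i\omega\cdot W}]\big|\le\eta+2\sqrt{2\eta}+4\varepsilon\le8\sqrt\eta.$$

Choose $b$ to cancel the phase of $\hat\nu_Z(\omega)-\hat\nu(\omega)$. $\square$

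### 5.3 Lower bound

Lemma 5.4 forces $T$ to remain random even when $P$ and $Z$ are both known. The decoder can learn this randomness only from the message.

**Theorem 5.5 (Private randomness).** *For every code with leakage at most $e^{-t}$, every $P\in\mathcal K$ and every $\gamma>\bar\gamma_d$,*

$$\mathbf H_P(T|Z)\ge\frac d2\log\frac{(1-2\delta)^2\,et}{\pi\gamma}-\delta-o(1).$$

*Proof.* By (5), $\hat\nu(\omega)\to e^{-|\omega|^2/2}$, and eventually $|\hat\nu(\omega)|\le e^{-|\omega|^2/4}$ for $|\omega|\le\sqrt{2t}$. That ball has volume $O(t^{d/2})$. Dominated convergence and Lemma 5.4 therefore give

$$D^2:=\mathbf E\int_{|\omega|\le(1-\delta)\sqrt{2t}}\big|\hat\nu_Z(\omega)-e^{-|\omega|^2/2}\big|^2d\omega\to0.$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Put $a=(\chi/\varphi+1-\chi)^{1/2}$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to one on a large ball. Then $1\le a^2\le1/\varphi$. We fix the ball so large that

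$$\int\varphi\log a^2\ge\frac d2\log(2\pi e)-\delta.\tag{6}$$

Since $a-1$ is smooth and compactly supported, $a(w)=\int e^{iu\cdot w}\alpha(du)$, where $\alpha$ is a unit mass at zero plus a Schwartz density.

Let $\mu_z=a\nu_z$, so that $\hat\mu_z(\omega)=\int\hat\nu_z(\omega+u)\,\alpha(du)$. Put $\rho=(1-2\delta)\sqrt{2t}$. Split the integral over $u$ at $|u|=\delta\sqrt{2t}$ and apply Minkowski's inequality:

$$\Big(\mathbf E\int_{|\omega|\le\rho}|\hat\mu_Z-\widehat{a\varphi}|^2\Big)^{1/2}\le\|\alpha\|D+O(t^{d/4})\,|\alpha|\big(\{|u|>\delta\sqrt{2t}\}\big)\to0.$$

By Plancherel's theorem, $\int|\widehat{a\varphi}|^2=(2\pi)^d\int a^2\varphi^2\le(2\pi)^d$. Hence

$$\mathbf E\int_{|\omega|\le\rho}|\hat\mu_Z|^2\le(2\pi)^d+o(1).\tag{7}$$

Take $f$ as in (4), and let $r=\rho/\sqrt\gamma$. For every $z$,

$$\int_{|\omega|\le\rho}|\hat\mu_z|^2\ \ge\int f(\omega/r)\,|\hat\mu_z(\omega)|^2d\omega\ \ge\ r^d\sum_w\mu_z(w)^2.$$

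The first inequality holds because $f\le1$, and $f(\omega/r)\le0$ for $|\omega|\ge\rho$. For the second, expand $|\hat\mu_z|^2$ as a sum over pairs of atoms and drop the off-diagonal terms, which are nonnegative by (4).

Together with (7), this gives $\mathbf E[a(W)^2\nu_Z(W)]\le(1+o(1))(2\pi/r)^d$. By Jensen's inequality,

$$\mathbf H_P(T|Z)=\mathbf E\log\frac1{\nu_Z(W)}\ge\mathbf E\log a(W)^2+d\log\frac r{2\pi}-o(1).$$

The function $\log a^2$ is bounded and continuous, and $W$ converges in law to a standard Gaussian. The claim now follows from (6). $\square$

In particular, an encoder that is a deterministic function of $(P,Z)$ cannot have vanishing leakage, whatever its cost.

*Proof of the lower bound in Theorem 5.1.* Draw $P\sim\Omega(\cdot\mid\mathcal K)$. Since $Z$ is independent of $P$, the cost is at least

$$\mathbf H(M|Z)=I(P;M,Z)+\mathbf H(M|P,Z)\ge I(P;X^n)+\mathbf H(T|P,Z).$$

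Apply (1) and Theorem 5.5, and then let $\delta\downarrow0$ and $\gamma\downarrow\bar\gamma_d$. $\square$

## 6 Large alphabets

For a token vocabulary, $k$ is much larger than any reasonable value of $\ln(1/\varepsilon)$. The cost of privacy then takes a different form, and a random codebook is optimal to first order.

**Theorem 6.1.** *Let $k\to\infty$, and let $t=t(k)$ satisfy $\ln k\le t=o(k)$. The lower and upper limits, as $n\to\infty$, of $L_k(n,e^{-t})-R_k(n)$ are both $(1+o(1))\sqrt{kt}\,\log e$.*

Samples that happen to fit $P$ unusually well need long codewords. The length must not reveal when this has happened, so almost every codeword has to be long. Appendix C gives the proof.

## 7 Limitations and further work

For general $k$, the bounds in Theorem 5.1 differ by $\frac d2\log(\bar\gamma_d/\gamma_d)$. This is the logarithm of the ratio between the linear programming bound and the best lattice packing density. By the tables of Cohn and Elkies (2003), it is below $0.2$ bits for $k\le9$. We do not know whether lattice codes are optimal for every $k$. When $t$ is proportional to $n$, we determine the cost only up to $O(1)$.

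The results are asymptotic and give no useful estimate for a handful of samples. A direct implementation of Algorithm 1 enumerates count vectors, which is feasible only for small $k$. The privacy guarantee also assumes that the common randomness is generated honestly.

## 8 Conclusion

A decoder can receive exact samples at logarithmic cost while learning almost nothing else about their distribution. On a fixed alphabet, leakage $\varepsilon$ costs an additional $\frac{k-1}{2}\log\ln(1/\varepsilon)+O(1)$ bits, until the total reaches the cost of sending the counts. The additional bits carry the encoder's private randomness, and sphere packing bounds control how much of it is needed.

## References

Basu, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā*, 15.

Braverman, M. and Garg, A. (2014). Public vs private coin in bounded-round information. *ICALP*.

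Clarke, B. and Barron, A. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference*, 41.

Cohen, A., Cohn, H., and Viazovska, M. (2026). The stealthiest particle configurations in 8 and 24 dimensions. arXiv:2609.03121.

Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. *Ann. of Math.*, 157.

Cohn, H., Kumar, A., Miller, S., Radchenko, D., and Viazovska, M. (2017). The sphere packing problem in dimension 24. *Ann. of Math.*, 185.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59.

Data, D. (2016). Secure computation of randomized functions. arXiv:1601.06562.

Data, D., Kurri, G., Ravi, J., and Prabhakaran, V. (2020). Interactive secure function computation. *IEEE Trans. Inf. Theory*, 66.

Flamich, G., Hill, S., Alajaji, F., and Linder, T. (2026). Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279.

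Gentry, C., Peikert, C., and Vaikuntanathan, V. (2008). Trapdoors for hard lattices and new cryptographic constructions. *STOC*.

Kobus, S., Tung, T.-Y., and Gündüz, D. (2024). Universal sample coding. *NeurIPS*.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64.

Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. (2024). Universal exact compression of differentially private mechanisms. *NeurIPS*.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37.

OpenAI (2026). A sharp Fourier certificate for planar circle packing. Preprint, github.com/openai/math.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

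Sriramu, S. and Wagner, A. (2024). Optimal redundancy in exact channel synthesis. arXiv:2401.16707.

Viazovska, M. (2017). The sphere packing problem in dimension 8. *Ann. of Math.*, 185.

*What the collector learns from compressed randomized response* (2026). arXiv:2612.26805.

Xie, Q. and Barron, A. (1997). Minimax redundancy for the class of memoryless sources. *IEEE Trans. Inf. Theory*, 43.

Xie, Q. and Barron, A. (2000). Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inf. Theory*, 46.

Yagli, S., Altuğ, Y., and Verdú, S. (2018). Minimax Rényi redundancy. *IEEE Trans. Inf. Theory*, 64.

Yudin, V. (1997). Lower bounds for spherical designs. *Izv. Math.*, 61.

## A Making a code exact

A *partial code* is one whose encoder may send no message. Its view then has a subprobability law.

**Lemma A.1.** *Suppose that, for each $z$, a partial code uses at most $N$ messages, from a set that does not depend on $P$. Let $S$ be a simulator with $g(S(x))=x$. Suppose that, for every $P$, the law of the view has mass at least $1-\varepsilon$ and is bounded above, as a measure, by the law of $S(X')$. Then*

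$$L_k(n,\varepsilon)\le(1-\varepsilon)\log N+\varepsilon\log C_n+O\big(\varepsilon\log(2/\varepsilon)\big).$$

*Proof.* Scale down the encoder's probabilities by a factor depending on $P$, so that the mass is exactly $1-\varepsilon$. The output then has a subprobability law $P_0\le P^{\otimes n}$. The residual law $(P^{\otimes n}-P_0)/\varepsilon$ is at most $(C_n/\varepsilon)Q^*$, where $Q^*(x)=\max_PP^{\otimes n}(x)/C_n$.

Add to $Z$ an independent list of i.i.d. strings from $Q^*$. When the partial encoder sends nothing, draw from the residual law by rejection sampling on this list, with envelope $C_n/\varepsilon$, and send the accepted index. The output now has law $P^{\otimes n}$.

For every $P$, this index is geometric with mean $C_n/\varepsilon$, so its entropy is at most $\log(eC_n/\varepsilon)$. Let $q$ give mass at least $(1-\varepsilon)/N$ to each original message, and $\varepsilon$ times the geometric law to the indices. This gives the stated cost.

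The new simulator appends an independent list. The real and simulated views have a common component of mass $1-\varepsilon$, so the leakage is at most $\varepsilon$. $\square$

## B Proof of the upper bound in Theorem 5.1

Fix $0<\delta<1/(16k)$. Put $n_1=\lceil\delta n\rceil$, $n_2=n-n_1$ and $s=\sqrt{2t/(\delta n)}$, so that $s\to0$. Call two distributions *close* if the square roots of their probabilities differ by at most $s$ in all $k$ coordinates.

A string is *typical* for $P$ if its empirical distribution, and that of its first $n_1$ symbols, are both close to $P$. The binary relative entropy between $u$ and $v$, in nats, is at least $(\sqrt u-\sqrt v)^2$. By the Chernoff bound, a string is therefore atypical with probability at most $4ke^{-n_1s^2}\le4k\varepsilon^2$.

**Lemma B.1.** *Once $t$ and $n/t$ are large enough, one can assign one of finitely many labels to each distribution, and a finite-index sublattice $\Lambda_c\subset\mathbb Z^d$ to each label, so that the following hold.*

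*(i) Suppose $P$ is close to a distribution with label $c$. Then the count vector of $n_2$ samples from $P$ lies in any given coset of $\Lambda_c$ with probability at most $(1+\varepsilon/2)/|\mathbb Z^d/\Lambda_c|$.*

*(ii) Let $\mathcal T_c$ consist of the count vectors $\tau$ for which some $P$ is close both to $\tau/n$ and to a distribution with label $c$. For every choice of cosets $z_c$ of $\Lambda_c$,*

$$\sum_c|\mathcal T_c\cap z_c|\le N:=\big(1+O_k(\sqrt\delta)\big)\,J_k\Big(\frac{nt}{2\pi^2\gamma_d}\Big)^{d/2}.$$

*Proof.* Let $\psi_P$ be the characteristic function of the count vector of one sample. By Fourier inversion on $\mathbb Z^d/\Lambda_c$, part (i) follows from

$$\sum_{\xi\ne0}|\psi_P(\xi)|^{n_2}=o(e^{-t}),\tag{8}$$

where $\xi$ ranges over the characters of this group, that is, over $2\pi\Lambda_c^*\cap[-\pi,\pi)^d$.

*Interior labels.* Partition $\{P:\min_jP(j)\ge\delta\}$ into finitely many small polyhedral cells, and use the cells as labels. Choose them so that each has a positive definite matrix $\Sigma_c$ with $\Sigma_c\preceq\Sigma(P)\preceq(1+\delta)\Sigma_c$ on a compact neighbourhood of the cell in the open simplex. Eventually this neighbourhood contains every $P$ allowed in (i).

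Let $\mathcal L$ be a lattice of covolume one and squared minimum distance $\gamma_d$, and let $B$ be a basis matrix of its dual. Put

$$\kappa^2=2\pi^2\gamma_d(1-2\delta)\,n/t.$$

Round the entries of $\kappa\Sigma_c^{1/2}B$ to integers, and let the columns generate $\Lambda_c$. Since $\kappa\to\infty$,

$$|\mathbb Z^d/\Lambda_c|=(1+o(1))\,\kappa^d\sqrt{\det\Sigma_c},\qquad\Lambda_c^*=\kappa^{-1}\Sigma_c^{-1/2}(I+o(1))\,\mathcal L.$$

In a fixed small ball around zero, $|\psi_P(\xi)|\le\exp(-(1-\delta)\xi^\top\Sigma_c\,\xi/2)$. The terms of (8) in this ball sum to at most

$$\sum_{v\in\mathcal L\setminus\{0\}}\exp\Big(-(1-o(1))\frac{(1-\delta)^2}{1-2\delta}\cdot\frac{t|v|^2}{\gamma_d}\Big)=o(e^{-t}),$$

because $(1-\delta)^2>1-2\delta$. Elsewhere in $[-\pi,\pi]^d$, the modulus $|\psi_P|$ is bounded away from one. The remaining $O(n^{d/2})$ terms are thus exponentially small in $n$, and $t=o(n)$. This proves (8).

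The set $\mathcal T_c/n$ lies within $o(1)$ of the cell, and $\Lambda_c$ has a fundamental domain of diameter $o(n)$. The interior labels therefore contribute to (ii) at most

$$\Big(\frac n\kappa\Big)^d\sum_c\frac{\operatorname{vol}(c)+o(1)}{\sqrt{\det\Sigma_c}}\le(1+o(1))\Big(\frac{1+\delta}{1-2\delta}\Big)^{d/2}J_k\Big(\frac{nt}{2\pi^2\gamma_d}\Big)^{d/2}.$$

*Boundary labels.* Give a distribution $P_1$ with $\min_jP_1(j)<\delta$ the label $(u_1,\dots,u_k)$, where $u_j$ is the least element of $\{s,2s,4s,\dots\}$ with $\sqrt{P_1(j)}\le4u_j$. If $P$ is close to $P_1$ and $u_j>s$, then $P(j)\ge u_j^2$. Let $j^*$ be the first index that maximizes $u_j$. Then $u_{j^*}\ge1/(4\sqrt k)>s$, so $P(j^*)\ge1/(16k)$.

Use the counts of the symbols $j\ne j^*$ as coordinates, and let $\Lambda_c=\prod_{j\ne j^*}m_j\mathbb Z$ in these coordinates. Here $m_j=1$ if $u_j=s$, and otherwise

$$m_j=\big\lfloor u_j\sqrt{n/(8kt)}\big\rfloor\ge4.$$

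The characters have $\xi_j=2\pi l_j/m_j$, with integers $|l_j|\le m_j/2$. Whenever $l_j\ne0$, we have $P(j)/m_j^2\ge8kt/n$. Since $1-\cos\xi_j\ge8l_j^2/m_j^2$,

$$|\psi_P(\xi)|^2\le1-2P(j^*)\sum_{j\ne j^*}P(j)(1-\cos\xi_j)\le1-8t|l|^2/n.$$

As $n_2\ge n/2$, the sum in (8) is at most $\sum_{l\ne0}e^{-2t|l|^2}=o(e^{-t})$.

Every $\tau\in\mathcal T_c$ has $\tau_j\le36nu_j^2$. Within one coset, coordinate $j$ therefore takes at most $36nu_j^2/m_j+1$ values. This is $O_k(u_j\sqrt{nt})$ if $u_j>s$, and $O(t/\delta)=o(\sqrt{nt})$ if $u_j=s$. Summing over $u_j$ gives $O_k(\sqrt{nt})$.

Some coordinate $j_0\ne j^*$ has $u_{j_0}\le\sqrt\delta$, and for that coordinate the sum is $O_k(\sqrt{\delta nt})$. There are $O_k(1)$ choices of $j^*$, $j_0$ and $u_{j^*}$. The boundary labels thus contribute $O_k(\sqrt\delta\,(nt)^{d/2})$, which completes (ii). $\square$

The label of a string is the label of the empirical distribution of its first $n_1$ symbols. Let $w_P$ be the joint law of the label and the count vector under $P^{\otimes n}$, conditioned on typicality. We check that steps 1–3 of Algorithm 1 satisfy Lemma A.1.

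*The encoder is well defined.* Condition on the first $n_1$ symbols and apply (i) to the rest. For every value of $Z$, the probabilities in step 2 sum to at most

$$\frac{(1-\varepsilon)(1+\varepsilon/2)}{1-4k\varepsilon^2}\le1.$$

Each $\tau$ lies in $Z_c$ with probability $1/|\mathbb Z^d/\Lambda_c|$, so the total mass is $1-\varepsilon$. By (ii), at most $N$ messages are used.

*The simulator.* Given $x$, compute its count vector $\tau$, and compute a label $c$ from a uniformly chosen set of $n_1$ positions. Set $Z_c=\tau+\Lambda_c$ and draw the other cosets uniformly. Choose the permutation uniformly among those that produce $x$.

Under $P^{\otimes n}$, this permutation is uniform and independent of $(c,\tau)$. The pair $(c,\tau)$ has the unconditioned law $\tilde w_P$ of the label and the count vector, and $\tilde w_P\ge(1-\varepsilon)w_P$. Relative to the law of $Z$, the simulated view has density

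$$|\mathbb Z^d/\Lambda_c|\,\tilde w_P(c,\tau)\,\mathbf 1\{\tau\in Z_c\},$$

which is at least the probability in step 2.

By (2), eventually $C_n\le N$. Lemma A.1 gives $L_k(n,e^{-t})\le\log N+o(1)$. Let $\delta\downarrow0$. $\square$

## C Proof of Theorem 6.1

Put $\varepsilon=e^{-t}$ and $R=R_k(n)$. We let $n\to\infty$ first and $k\to\infty$ afterwards.

**Upper bound.** We use a truncated likelihood encoder (Cuff, 2013). Let $\lambda=2\sqrt{t/d}$ and

$$K=R+\frac{d\lambda}{4}\log e+\frac1\lambda\log\frac2\varepsilon+1.$$

Apply (3), the inequality $\ln(1+\lambda)\ge\lambda-\lambda^2/2$, and Markov's inequality. For large $n$, they give a law $Q$ such that, under every $P$, the ratio $P^{\otimes n}/Q$ exceeds $2^K$ with probability at most $\varepsilon/2$.

Let $Z$ consist of $N=\lceil2^{K+2}/\varepsilon^2\rceil$ independent strings $Y_i\sim Q$. Put

$$w_i=\frac{P^{\otimes n}(Y_i)}{NQ(Y_i)}\,\mathbf 1\big\{P^{\otimes n}(Y_i)\le2^KQ(Y_i)\big\},\qquad F=\sum_iw_i.$$

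The partial encoder sends $i$ with probability $w_i/\max\{1,F\}$, and the decoder outputs $Y_i$. We have $1-\varepsilon/2\le\mathbf EF\le1$ and $\operatorname{Var}F\le2^K/N\le\varepsilon^2/4$. The total mass $\mathbf E\min\{1,F\}$ is therefore at least $1-\varepsilon$.

The simulator plants $x$ at a uniform index $i$ of a fresh codebook. Its view has density $P^{\otimes n}(Y_i)/(NQ(Y_i))\ge w_i$, so Lemma A.1 applies. Using (2) and $\varepsilon d\le1$, the cost is at most

$$\log N+O(1)=R+(1+o(1))\sqrt{dt}\,\log e.$$

**Lower bound.** Draw $P\sim\Omega$. Let $2^{\iota(P,x)}$ be the density of the posterior $\Omega(\cdot|x)$ with respect to $\Omega$. Write $\iota=\iota(P,X^n)$ and $\ell=-\log q(M|Z)$. Bounding the encoder's probabilities by one gives

$$\mathbf E\,2^{\iota-\ell}\le\mathbf E\sum_mq(m|Z)\int2^{\iota(P,g(m,Z))}\,\Omega(dP)=1.\tag{9}$$

Fix a compact subset of the open simplex whose interior has $\Omega$-measure greater than $1-\varepsilon$. Call $x$ *regular* if its empirical distribution $\hat P_x$ lies in this set. For large $n$, the string $X^n$ is regular with probability at least $1-\varepsilon$. Stirling's formula gives, uniformly over regular $x$,

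$$\iota(P,x)=R+\tfrac d2\log e-n\,\mathbf D_{\rm KL}(\hat P_x\|P)+o(1).$$

By Laplace's method, the posterior law of $\iota(P,x)-R$ converges to that of $\frac12(d-\chi_d^2)\log e$, uniformly over regular $x$.

Fix $0<\delta<1/2$. Put $\theta=R+(1-\delta)\sqrt{dt}\log e$ and $A(x)=\{P:\iota(P,x)>\theta\}$. Then

$$\Omega(A(x)\mid x)\to u:=\Pr\big[\chi_d^2<d-2(1-\delta)\sqrt{dt}\big].$$

Cramér's moderate deviation theorem gives $u=e^{-(1-\delta)^2t(1+o(1))}$, so $\varepsilon/u\to0$ as $k\to\infty$.

Asymptotically, $A(x)$ is a ball in the Fisher metric whose radius is a constant times $n^{-1/2}$. Since $\Omega$ is normalized Fisher volume, $2^\theta\Omega(A(x))$ converges uniformly to a limit that does not depend on $x$. The set $A(x')$ maximizes $\Omega(A|x')-2^\theta\Omega(A)$ over all sets $A$. For large $n$ and all regular $x,x'$, it follows that

$$\Omega(A(x)\mid x')\le\Omega(A(x')\mid x')+2^\theta\big(\Omega(A(x))-\Omega(A(x'))\big)\le u+\varepsilon.\tag{10}$$

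Let $E$ be the event $\ell>\theta-t\log e$, which depends only on the view. By (9), $\Pr[P\in A(X^n),\,E^c]\le\varepsilon$. For large $n$, therefore,

$$\Pr[P\in A(X^n),\ X^n\text{ regular},\ E]\ge u-3\varepsilon.$$

For the simulated view, the same event has probability at least $u-4\varepsilon$. Given $X'$ and the simulated view, $P$ has law $\Omega(\cdot|X')$. By (10), that probability is also at most

$$(u+\varepsilon)\Pr[S(X')\in E]+\varepsilon\le u\Pr[E]+3\varepsilon.$$

Hence $\Pr[E]\ge1-7\varepsilon/u=1-o(1)$.

The limit law of $\iota-R$ has mean zero and variance $O(d)$, so $\iota\le R+\delta\sqrt{dt}\log e$ with probability $1-o(1)$. Thus $\ell-\iota\ge((1-2\delta)\sqrt{dt}-t)\log e$ with probability $1-o(1)$. Finally, $\mathbf E(\iota-\ell)^+\le1$ by (9), and $\mathbf E\iota=R+o(1)$ by (1). Since $t=o(\sqrt{dt})$,

$$\mathbf E\,\ell\ge R+(1-2\delta-o(1))\sqrt{dt}\,\log e.$$

Let $\delta\downarrow0$. $\square$
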